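# Gradient Descent Learns Place Value: Addition and Multiplication at Every Length from Short Examples

Claude

*Autonomous unpublished manuscript*

## Abstract

Positional encodings that respect the symmetries of arithmetic help Transformers extrapolate, but accuracy falls on long carry cascades, and the multiplier has to stay short. We prove that both limits can be removed in simplified attention models trained on answer digits alone. For addition, gradient descent trains one softmax head on 3-digit sums and converges at a linear rate to a model that is correct at every length. For multiplication, we encode the symmetry under separate shifts of the two operands. Gradient flow on operands of at most four digits then converges to a model that evaluates every sum of products exactly. Neither training loss goes to zero. The remaining error is a rounding residual that is independent of each summand, so it cancels from the gradient and training identifies place value exactly. We also bound the multiplication model's error on long operands by its error on short ones, whatever the optimizer.

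## 1 Introduction

Sabbaghi, Pappas, Hassani and Goel [1] separate two obstacles to length generalization in arithmetic: positional structure, and the complexity created by carries. By tying positional vectors according to task symmetries, they extend addition from 5 to 50 digits in experiments. They also extend the multiplicand in multiplication, with a multiplier of at most three digits.

Their work leaves three questions. Can training be proved to extrapolate on arithmetic itself, rather than on a linear regression surrogate? Can a model resolve dependencies longer than any it has seen? Can both operands of a product grow? We answer all three affirmatively, in models that extend the factored attention of their theoretical analysis.

**(F1) Three digits suffice for addition.** We train the embeddings, readout and positional slope of one softmax head jointly. After $\tau$ gradient steps it is correct on all inputs up to length $\Omega(\tau)$, whatever their cascades, and on random inputs up to length $e^{\Omega(\tau)}$ (Theorem 5.1).

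**(F2) Four digits suffice for multiplication.** A model with 246 parameters is trained from a small random initialization on one fixed loss. It extrapolates in the lengths of both operands and in the number of summands, without a scratchpad (Theorem 5.2).

**(F3) Accuracy on short products certifies accuracy on long ones.** In the same model, any bounded parameters that fit $l$-digit products are accurate on random operands of length $e^{\Omega(l)}$ (Theorem 5.3).

**Related Work.** Relative and digit-aligned encodings improve arithmetic extrapolation empirically [2, 3, 4]. Extrapolation in both operands has been observed with scratchpads [5] and with iterated local rules [6]. The constructions in [3, 7] show that suitable weights exist, but do not analyze training.

Training guarantees are known for linear targets [1, 8, 9, 10], for state tracking with chain-of-thought supervision [11], and for infinitely wide ensembles taught the individual steps of an arithmetic algorithm [12]. We know of no earlier proof that gradient training of attention on short final answers yields addition or multiplication at all lengths.

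Several ingredients are borrowed. Linear attention biases are from ALiBi [13], and column counts of digit pairs are used in [14]. Circular codes for digits and carries have been found in trained networks [15, 16]. Lemma 4.2 is the discrete form of dithered quantization [17], and our additive approximation of the carry is a Hájek projection [18]. We control a matrix factorization through its nearly conserved imbalance, following [19, 20].

## 2 Preliminaries: Positional Encodings

**Relative Positional Encoding (RPE).** A pairwise encoding adds a vector $p_{i,j}$ to the key at $j$ when the query is at $i$. RPE imposes $p_{i,j}=p_{i-j}$. In *factored* attention, as analyzed in [1], the attention weights depend on the positional encoding alone.

**Geometric Encoding.** Every place in a numeral is worth the same multiple of the place below it. We encode this by giving consecutive offsets a common weight ratio $\rho$, which is learned. Inside a softmax, this is ALiBi with a trainable slope.

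**Operand Encoding.** Shifting either factor shifts the product. Consider a map that is bilinear in the digit embeddings of two operands, with the digit zero embedded as zero. If it commutes with both shifts, the effect of digits $x_i,y_j$ on output position $k$ depends on their positions only through $k-i-j$.

Two linear attention layers realize such a map. The first uses the embedding of $y_{c-i}$ as the pairwise vector $p_{c,i}$, and so counts the digit pairs in column $c$. The second applies RPE to these counts. Unlike the encodings in [1], this one depends on the input.

## 3 Length Generalization for Arithmetic Tasks

**Data format.** An $n$-digit operand is an integer in $[0,10^n)$, with leading zeros allowed. Positions are indexed from the units digit. We write $Z$ for the answer and $z_k$ for its digits. Random operands are independent and uniform.

**Training and Evaluation.** We work in the population regime unless stated otherwise, and in real arithmetic. All digits are predicted in one pass. The error $\mathrm{err}_n$ is the probability that some answer digit is wrong on two random $n$-digit operands. There are $n+1$ answer digits for addition and $2n$ for multiplication.

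### 3.1 Task: Addition

Position $k$ holds the column $u_k=(a_k,a'_k)$ of operand digits. Negative positions hold pads with zero embedding. The head attends to lower positions with weights

$$\alpha_t=\frac{e^{-st}}{\sum_{t'\ge1}e^{-st'}}=(1-\rho)\rho^{t-1},\qquad \rho=e^{-s},\qquad s=\tfrac1{100}+e^w .$$

The pads can be merged into one token that receives their total weight. With $e_a$ the one-hot vector of digit $a$, the scores are

$$\hat y_k=U_{u_k}+Q_{u_k}\sum_{t=1}^{k}\alpha_t\,W\big(e_{a_{k-t}}+e_{a'_{k-t}}\big)\in\mathbb R^{10}.$$

The prediction is the digit with the highest score. We train $w$, the embedding $W\in\mathbb R^{d\times10}$, and the tables $U_u\in\mathbb R^{10}$ and $Q_u\in\mathbb R^{10\times d}$. The loss on $l$-digit operands is

$$L=\sum_{k<l}\mathbb E\,\|\hat y_k-e_{z_k}\|^2 .$$

### 3.2 Task: Multiplication

An input is a list of terms $(X,Y)$, and $Z$ is the sum of their products. An addend $A$ is the term $(A,1)$. The model computes

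$$\theta_k=\beta_k+\sum_{(X,Y)}\ \sum_{i+j\le k}T_{k-i-j}(x_i,y_j)$$

and outputs $\lfloor10\theta_k\rfloor\bmod10$. The ten digits thus label ten equal arcs of a circle.

The trained parameters are three $9\times9$ tables $T_0,T_1,T_2$ and three scalars $\beta_1,\beta_2,\rho$. The tables are extended by zero when either digit is zero. We fix $\beta_0=1/20$, and set $(T_t,\beta_t)=\rho^{t-2}(T_2,\beta_2)$ for $t\ge3$.

Training uses six kinds of example.

| $s$ | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|
| Input | $XY$ | $A+A'$ | $XY+A+A'$ | $A+A'$ | $XY+A+A'$ | $A+A'$ |
| Operand length $l_s$ | 1 | 2 | 2 | 3 | 3 | 4 |

The loss is $\sum_s\omega^sL_s$, where $\omega>0$ is a small constant that favours simpler examples, and

$$L_s=\sum_{k<l_s}\mathbb E\Big[1-\cos2\pi\Big(\theta_k-\frac{z_k+1/2}{10}\Big)\Big].$$

## 4 Beyond Translation Symmetry: Complexity of the Task

**(C1) Untrained offsets cap the complexity.** Weight decay sends the RPE vectors of unseen offsets to zero. A standard locality argument then applies.

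**Proposition 4.1.** *Consider an unmasked Transformer of depth $K$ on column tokens, whose only positional information is an RPE with $p_t=0$ for $|t|\ge l$. Whatever its weights, it errs on an addition whose longest cascade has length $R=2K(l-1)+1$.*

*Proof.* Fix an input. Each attention numerator and denominator is the sum of two parts. One is its value with all $p_t=0$, which depends on the position only through the query. The other is a correction from positions at distance less than $l$. By induction, two positions of this input with identical neighbourhoods of radius $K(l-1)$ give the same output.

Now take the columns $(0,0),(4,5)^R,(9,9),(4,5)^R$, in increasing significance. The centres of the two runs have identical neighbourhoods, but their answers are 9 and 0. ∎

**(C2) Carry propagation is a rounding residual.** Define

$$\xi_k=\frac{(Z\bmod10^k)+1/2}{10^k}-\frac12,\qquad\text{so that}\qquad \frac12-|\xi_k|\ge\frac{10^{-k}}2. \tag{4.1}$$

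**Lemma 4.2.** *Suppose $Z$ is a sum of independent terms, at least two of which are uniform modulo $10^k$. Then $\xi_k$ is symmetric about zero and independent of the operands of any one term.*

*Proof.* After conditioning on one term, an independent uniform term remains. Hence $Z$ is still uniform modulo $10^k$. ∎

In addition, the carry into column $k$ is a linear function of the digits minus $\xi_k$. The lemma shows that $\xi_k$ does not bias a regression on the digits, and (4.1) shows that rounding removes it. A model can therefore learn the linear part from short examples and resolve every cascade by rounding.

## 5 Theoretical Results

The proofs are in Appendix A.

**Theorem 5.1 (Addition).** *Let $l\ge3$. Start from $Q=0$, any $W$ of rank 10, and any $U,w$. For every sufficiently small constant step size, gradient descent on $L$ converges to a model with $\rho=1/10$ that adds all pairs of nonnegative integers correctly. There are $C,\gamma>0$ such that after $\tau$ steps:*

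1. *the model is correct on all operands with at most $\gamma\tau-C$ digits;*
2. *$\mathrm{err}_n\le Cn\,e^{-\gamma\tau}$ for every $n$.*

*If the training distribution is at a sufficiently small total variation distance $\nu$ from uniform, then $\mathrm{err}_n\le Cn(e^{-\gamma\tau}+\nu)$.*

A Gaussian embedding with $d\ge10$ has rank 10 almost surely. For a sample of $m$ training examples, $\nu=O(m^{-1/2})$ in probability.

**Theorem 5.2 (Multiplication).** *Initialize the parameters independently and uniformly in $[-10^{-3},10^{-3}]$. Almost surely, for every sufficiently small $\omega$, gradient flow on $\sum_s\omega^sL_s$ converges to a model that evaluates every sum of products correctly. There are $C,\gamma>0$ such that at time $\tau$:*

1. *for every sum of $r$ products of $n$-digit operands, all $2n+\lceil\log_{10}r\rceil$ answer digits are correct, provided $n+\log r\le\gamma\tau-C$;*
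2. *for a single product, $\mathrm{err}_n\le Cn^3e^{-\gamma\tau}$ for every $n$.*

In both theorems, training time $O(\log n)$ suffices for random inputs of length $n$. The next theorem uses plain products only and assumes nothing about training.

**Theorem 5.3 (Any optimizer).** *Let $n\ge l\ge4$. Take any multiplication model in which $\rho$, $\beta_2$ and the entries of $T_2$ lie in $[-1/2,1/2]$. Let $\varepsilon$ be the probability that one of its lowest $l$ output digits is wrong on a product of random $l$-digit operands. Then, for an absolute constant $C$,*

$$\mathrm{err}_n\le Cn^3l^3\big(\sqrt\varepsilon+10^{-l/4}\big).$$

## 6 Conclusion

Long dependencies need not occur in the training data. With suitable symmetries encoded, gradient training recovers place value from examples of constant length and extrapolates without bound.

The results concern simplified models. The addition model is given aligned columns and has no content-based attention. The multiplication model uses linear attention, a fixed circular readout and a weighted training mixture. Our exact limits rely on uniform training operands. Whether full Transformers can be trained to use this mechanism remains open.

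## A Proofs

Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ never depend on the test input or the training time. In A.2 and A.4 they are absolute.

### A.1 Proof of Theorem 5.1: Addition

Stack the matrices $Q_u$ into $Q$. Put $M=QW$, $\Theta=(U,M)$ and $J=[0,e^{-1/100}]$. The loss is a function $\mathcal L(\Theta,\rho)$ that is quadratic in $\Theta$, with coefficients polynomial in $\rho\in J$.

**Step 1: the least-squares optimum is an exact adder.** For $u=(a,a')$, let $U_u^*=e_{a+a'}$ and $v_u=e_{a+a'+1}-e_{a+a'}$, with indices modulo 10. If $c_k\in\{0,1\}$ is the carry into column $k$, then $e_{z_k}=U^*_{u_k}+c_kv_{u_k}$.

Let $A,A'$ be the operands reduced modulo $10^k$. Since $c_k=\lfloor(A+A')/10^k\rfloor$,

$$c_k+\xi_k=\frac{A+A'+1/2}{10^k}-\frac12=\sum_{t=1}^k10^{-t}\Big(a_{k-t}+a'_{k-t}-\frac92\Big).$$

Take $\rho^*=1/10$, so that $\alpha_t^*=9\cdot10^{-t}$, and define $M_u^*e_a=(a-9/4)v_u/9$. At every position of every input, these parameters give

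$$\hat y_k^*=e_{z_k}+\xi_kv_{u_k}. \tag{A.1}$$

The correct digit beats every other digit by at least $1-2|\xi_k|\ge10^{-k}$.

For any parameters, $\hat y_k-\hat y_k^*$ has the form $f(u_k,A)+f'(u_k,A')$. The column $u_k$ is independent of $(A,A')$, so Lemma 4.2 makes this difference orthogonal to $\xi_kv_{u_k}$. Writing $L^*=\mathcal L(\Theta^*,\rho^*)$, we get

$$\mathcal L-L^*=\sum_{k<l}\mathbb E\|\hat y_k-\hat y_k^*\|^2 .$$

**Step 2: the reduced loss has one stationary point.** Write $M_ue_a=\mu_u+\tilde M_u(a)$, where $\tilde M_u$ has mean zero over $a$. By independence of the digits,

$$\mathcal L-L^*=\mathbb E_u\sum_{k<l}\Big\|U_u-U_u^*+2\sum_{t=1}^k(\alpha_t\mu_u-\alpha_t^*\mu_u^*)\Big\|^2+2\sum_{t=1}^{l-1}(l-t)\,\mathbb E_{u,a}\big\|\alpha_t\tilde M_u(a)-\alpha_t^*\tilde M_u^*(a)\big\|^2 .$$

The terms $k=0,1$ of the first sum and $t=1$ of the second show that the Hessian in $\Theta$ is positive definite throughout $J$. So the minimizer $\Theta(\rho)$ and the minimum $\ell(\rho)$ are smooth on $J$. We claim that, for some $c>0$,

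$$(\rho-\rho^*)\,\ell'(\rho)\ge c(\rho-\rho^*)^2\qquad(\rho\in J). \tag{A.2}$$

For $1\le s,t<l$, define

$$K^{(1)}_{st}=\frac{\min(s,t)\,(l-\max(s,t))}{l},\qquad K^{(2)}_{st}=(l-t)\mathbf 1_{s=t}.$$

The first is the Gram matrix of the centred vectors $(\mathbf 1_{k\ge t})_{k<l}$. Let $\phi=(1,\rho,\dots,\rho^{l-2})^\top$, and let $\phi_*$ be its value at $\rho^*$. Minimizing over $U$, and then over $\mu$ and $\tilde M$, gives

$$\ell=\text{const}-C_1g_{K^{(1)}}-C_2g_{K^{(2)}},\qquad g_K=\frac{(\phi^\top K\phi_*)^2}{\phi^\top K\phi},\qquad C_1,C_2>0.$$

Both matrices are positive definite, with nonnegative entries and nonnegative $2\times2$ minors. For the minors of $K^{(1)}$, write its entries as $(l-s)(l-t)h(\min(s,t))/l$ with $h(x)=x/(l-x)$ increasing. For $s<s'$ and $t<t'$ we then have

$$h(\min(s,t))\,h(\min(s',t'))\ge h(\min(s,t'))\,h(\min(s',t)).$$

Differentiating $g_K$ gives

$$g_K'=\frac{2\,\phi^\top K\phi_*}{(\phi^\top K\phi)^2}\,\det\big([\phi,\phi']^\top K\,[\phi,\phi_*]\big).$$

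The prefactor is bounded below by a positive constant on $J$. Expand the determinant by Cauchy–Binet. For exponents $i<j$, the minor of $[\phi,\phi']$ is $(j-i)\rho^{i+j-1}\ge0$. The minor of $[\phi,\phi_*]$ is $(\rho\rho^*)^i\big((\rho^*)^{j-i}-\rho^{j-i}\big)$.

Every term is therefore a nonnegative multiple of $\rho^*-\rho$. The term with exponents $\{0,1\}$ on both sides exists because $l\ge3$, and it is a positive constant times $\rho^*-\rho$. This proves (A.2).

**Step 3: convergence.** Let $G=\mathcal L-\ell(\rho)\asymp\|\Theta-\Theta(\rho)\|^2$. Let $L_0$ be the initial loss, and let $\sigma>0$ be the tenth singular value of the initial embedding $W_0$. Consider

$$\mathcal K=\big\{L\le L_0,\quad \|WW^\top-Q^\top Q-W_0W_0^\top\|_{\rm op}\le\sigma^2/2\big\}.$$

On $\mathcal K$, both $U$ and $M$ are bounded. The identity

$$(QQ^\top)^2=MM^\top-Q(WW^\top-Q^\top Q)Q^\top$$

then bounds $Q$, and hence $W$. The function $\rho(w)$ has bounded first and second derivatives. So the gradient and Hessian of $L$ are bounded within distance 1 of $\mathcal K$.

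For a small step size $\eta$, a step from $\mathcal K$ has length at most 1 and lowers $L$ by at least $\frac\eta2\|\nabla L\|^2$. Since $(\nabla_WL)W^\top=Q^\top\nabla_QL$, it changes $WW^\top-Q^\top Q$ by at most $\eta^2\|\nabla L\|^2$. The accumulated change is at most $2\eta L_0$. By induction, the iterates stay in $\mathcal K$ when $\eta$ is small.

On $\mathcal K$, Weyl's inequality gives $W^\top W\succeq\frac{\sigma^2}2I$. Since $\nabla_QL=(\nabla_M\mathcal L)W^\top$, it follows that

$$\|\nabla L\|^2\gtrsim\|\nabla_\Theta\mathcal L\|^2\gtrsim G,\qquad\text{and hence}\qquad\sum_\tau\eta\,G_\tau\lesssim L_0 .$$

We also have $\partial_wL=\rho'(w)\big(\ell'(\rho)+O(\sqrt G)\big)$. Define $w^*$ by $\rho(w^*)=\rho^*$. If $|w-w^*|\ge1$, then (A.2) shows that a step increases $|w-w^*|$ by at most

$$\eta\,|\rho'(w)|\,(C\sqrt G-c_1)\lesssim\eta G,$$

where $c_1>0$ is constant. These increases are summable, so $w$ stays bounded and $|\rho'(w)|$ stays bounded below. Thus $|\rho-\rho^*|\lesssim|\partial_wL|+\sqrt G$, and

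$$L-L^*\asymp G+(\rho-\rho^*)^2\lesssim\|\nabla L\|^2 .$$

Consequently $L-L^*$ decays geometrically. So do the step lengths, which makes the parameters converge. Moreover $(\Theta,\rho)$ is within $O(e^{-\gamma\tau})$ of $(\Theta^*,\rho^*)$.

**Step 4: long inputs.** On $J$ we have $\sum_t|\alpha_t-\alpha_t^*|\lesssim|\rho-\rho^*|$. Hence $\|\hat y_k-\hat y_k^*\|_\infty\le\Delta=O(e^{-\gamma\tau})$, uniformly over all inputs and positions.

By (A.1), digit $k$ is correct if $\frac12-|\xi_k|>\Delta$. Together with (4.1), this proves claim 1, after decreasing $\gamma$. On random operands, $\xi_k$ is uniform on the midpoints of $10^k$ equal subintervals of $[-\frac12,\frac12]$. The condition therefore fails with probability at most $4\Delta$, and a union bound proves claim 2.

**Step 5: perturbed data.** A perturbation of size $\nu$ changes the coefficients of $\mathcal L$ by $O(\nu)$. For small $\nu$ the Hessian in $\Theta$ stays uniformly positive definite, and $\Theta(\cdot)$ and $\ell$ change by $O(\nu)$ in $C^2(J)$.

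By (A.2), $\ell''$ is bounded below near $\rho^*$, and $\ell'$ is bounded away from zero elsewhere. The perturbed $\ell$ therefore satisfies (A.2) about a point $\rho^*+O(\nu)$, with a uniform constant. Step 3 applies to this new minimizer, and Step 4 applies with $\Delta=O(e^{-\gamma\tau}+\nu)$. ∎

### A.2 Two facts about the multiplication model

Define the ideal parameters

$$T_t^*(x,y)=\frac{xy}{10^{t+1}},\qquad\beta_t^*=\frac1{2\cdot10^{t+1}},\qquad\rho^*=\frac1{10}.$$

Partial products with $i+j>k$ are multiples of $10^{k+1}$. Therefore

$$\theta_k^*\equiv\frac{Z+1/2}{10^{k+1}}\equiv\frac{z_k+1/2+\xi_k}{10}\pmod1. \tag{A.3}$$

Let $\|\cdot\|_{\mathbb T}$ denote distance to the nearest integer. The first fact follows from (A.3):

$$\text{digit }k\text{ is correct whenever}\quad10\,\|\theta_k-\theta_k^*\|_{\mathbb T}<\tfrac12-|\xi_k| . \tag{A.4}$$

The second is that the right side of (A.4) is rarely small.

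**Lemma A.1.** *For a product of random $n$-digit operands and any $\zeta>0$,*

$$\Pr\big[\exists k<2n:\ \tfrac12-|\xi_k|\le\zeta\big]\lesssim n^2\sqrt\zeta .$$

*Proof.* We may assume $\zeta\le1/16$. Put $N=10^n$, $q=10^k$ and $H=\lfloor1/(2\sqrt\zeta)\rfloor$. By (4.1), the event at position $k$ is possible only if $q\ge1/(2\zeta)\ge2H^2$. It then implies $\|XY/q\|_{\mathbb T}\le2\zeta\le1/H$.

The Fejér kernel of order $\lfloor H/2\rfloor$ is nonnegative, and is $\gtrsim H$ on this arc. So the probability at position $k$ is

$$\lesssim\frac1H\sum_{h=0}^H\big|\mathbb E\,e^{2\pi ihXY/q}\big| .$$

Let $1\le h\le H$ and $a=h/q$. For fixed $X$, the average over $Y$ has modulus at most $\min\{1,(2N\|aX\|_{\mathbb T})^{-1}\}$. Group the values of $X$ by the integer nearest to $aX$. There are at most $aN+2$ groups. Within a group the points $aX$ are $a$ apart, so the bounds sum to $O(1+n/(aN))$. Hence

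$$\big|\mathbb E\,e^{2\pi ihXY/q}\big|\lesssim\frac hq+\frac nN+\frac{nq}{hN^2}.$$

Since $H^2\le q<N^2$, the probability at position $k$ is $\lesssim H^{-1}(n+n^2q/N^2)$. Summing over $k<2n$ proves the lemma. ∎

### A.3 Proof of Theorem 5.2: Multiplication

We begin with a lemma on losses with separated weights. Split the parameters into blocks, each with a level in $\{1,\dots,6\}$. Let $\delta_B$ be the displacement of block $B$ from a target point, and let $R_B$ be strictly larger than its initial norm. Let $\Omega$ be the product of the balls $\|\delta_B\|\le R_B$.

**Lemma A.2.** *Suppose smooth functions $L_1,\dots,L_6$ satisfy the following for some $c>0$.*

*(a) Each $L_s$ is stationary at the target and depends only on levels at most $s$.*

*(b) If $B$ has level $s$, then $\langle\nabla_BL_s,\delta_B\rangle\ge c\|\delta_B\|^2$ at every point of $\Omega$ where all lower levels equal their targets.*

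*Then, for all small $\omega$, gradient flow on $\sum_s\omega^sL_s$ stays in $\Omega$ and converges exponentially to the target.*

*Proof.* Let $d$ be the largest block displacement, and let $d_{<s}$ be the largest below level $s$, with $d_{<1}=0$. The gradients are Lipschitz on $\Omega$. So for some $C\ge c$, the upper right derivative for a block of level $s$ satisfies

$$D^+\|\delta_B\|\le\omega^s\big(-c\|\delta_B\|+Cd_{<s}+C\omega d\big). \tag{A.5}$$

Put $r_s=\frac12(\min_BR_B)\,(c/(4C))^{6-s}$, and take $\omega$ so small that $C\omega\max_BR_B\le cr_1/4$. Suppose every level $s'<s$ is within $r_{s'}$ of its target. Then a level-$s$ displacement of norm at least $r_s$ shrinks at rate at least $cr_s\omega^s/2$.

We argue up to the first exit from $\Omega$. By induction, there are times $t_0=0$ and $t_s=t_{s-1}+O(\omega^{-s})$ such that level $s$ stays within $r_s$ after $t_s$. A level-$s$ block cannot reach its boundary after $t_{s-1}$, since it then moves inward. Before $t_{s-1}$ it moves only $O(\omega^st_{s-1})=O(\omega)$. So for small $\omega$ there is no exit.

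Finally, let $V=\max_B\|\delta_B\|/r_{\mathrm{level}(B)}$. Applying (A.5) to the maximizing blocks gives $D^+V\le-\frac c2\omega^6V$. ∎

**The target and the blocks.** The target is the ideal parameter vector, except that each entry of $T_0^*$ and $T_1^*$ is shifted by the integer that brings it nearest to its initial value. These shifts affect neither the losses nor the predictions. The blocks are as follows.

| Level | Blocks |
|---|---|
| 1 | each entry of $T_0$ |
| 2 | the vector $(\beta_1,T_1(\cdot,1))$ |
| 3 | each remaining entry of $T_1$ |
| 4 | the vector $(\beta_2,T_2(\cdot,1))$ |
| 5 | each remaining entry of $T_2$ |
| 6 | $\rho$ |

**Condition (a).** The dependence on levels follows from the definition of $\theta_k$ and the table in Section 3.2. At the target, (A.3) shows that position $k$ contributes the gradient

$$2\pi\,\mathbb E\big[\sin(2\pi\xi_k/10)\,\nabla\theta_k\big].$$

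For $k=0$ this vanishes because $\xi_0=0$. For $k\ge1$ the example contains two uniform addends. Also $\nabla\theta_k$ is a sum of functions that each depend on at most one term. Lemma 4.2 makes the expectation zero.

**Condition (b) at levels 1, 3 and 5.** Almost surely, each of these scalar blocks starts at distance less than $1/2$ from its target. Choose $R_B<1/2$ accordingly.

The block enters $L_s$ only at position $k=l_s-1$, through $T_k(x_0,y_0)$. When the lower levels are exact, the residual there is $\xi_k/10$ plus the displacement of that entry. The variable $\xi_k$ is symmetric and independent of $(X,Y)$. Hence

$$\nabla_BL_s=\frac{2\pi}{100}\,\mathbb E\big[\cos(2\pi\xi_k/10)\big]\,\sin(2\pi\delta_B),$$

which gives (b).

**Condition (b) at levels 2, 4 and 6.** Take $R_B=0.175$. The initial distance at level 2 is at most

$$\sqrt{285/10^4+0.005^2}+10^{-3}\sqrt{10}<0.173 .$$

At levels 4 and 6 it is at most $0.021$ and $0.101$.

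Again only position $k=l_s-1$ matters. With lower levels exact, the phase error $h$ there is linear in $\delta_B$:

$$h=\delta\beta_k+\delta T_k(a_0,1)+\delta T_k(a_0',1)\quad(s=2,4),\qquad h=\delta\rho\,\frac{a_0+a_0'+1/2}{1000}\quad(s=6).$$

Thus $|h|\le\sqrt5\,\|\delta_B\|<0.392$. The map $\delta_B\mapsto h$ is injective, as one sees by taking $a_0'=0$ and varying $a_0$. So $\mathbb Eh^2\gtrsim\|\delta_B\|^2$.

Lemma 4.2 gives $\mathbb E[h\sin(2\pi\xi_k/10)]=0$. Therefore

$$\begin{aligned}\langle\nabla_BL_s,\delta_B\rangle&=2\pi\,\mathbb E\Big[h\Big(\sin2\pi\big(\tfrac{\xi_k}{10}+h\big)-\sin2\pi\tfrac{\xi_k}{10}\Big)\Big]\\&=4\pi\,\mathbb E\Big[h\sin(\pi h)\cos2\pi\big(\tfrac{\xi_k}{10}+\tfrac h2\big)\Big]\gtrsim\mathbb Eh^2 .\end{aligned}$$

The last step uses $|\xi_k/10+h/2|<0.246<1/4$. This gives (b).

**Long inputs.** By Lemma A.2, the parameter error is $O(e^{-\gamma\tau})$, and $|\rho|\le0.275$ throughout. Hence

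$$\sup_k|\beta_k-\beta_k^*|+\sum_{t\ge0}\max_{x,y}\|T_t(x,y)-T_t^*(x,y)\|_{\mathbb T}\lesssim e^{-\gamma\tau}.$$

For each offset, a term contributes at most $n$ nonzero digit pairs. So $\|\theta_k-\theta_k^*\|_{\mathbb T}\lesssim rn\,e^{-\gamma\tau}$. Claim 1 and exactness of the limit follow from (A.4) and (4.1). Claim 2 follows from (A.4) and Lemma A.1. In both cases we decrease $\gamma$ as needed. ∎

### A.4 Proof of Theorem 5.3: Any optimizer

We may assume that $l^6(\varepsilon+10^{-l/2})$ is below a small absolute constant, since the claim is otherwise trivial.

Regard two $l$-digit operands as a vector $V$ of $2l$ digits. Let $f(V)\in[-\frac12,\frac12)$ represent $\theta_{l-1}-\theta_{l-1}^*$ modulo 1, and put $\varphi=\xi_{l-1}+\frac12$. Call $V$ *good* if digit $l-1$ is correct. By (A.3), good inputs satisfy

$$-\varphi/10\le f<(1-\varphi)/10. \tag{A.6}$$

**Step 1: lifting the error to the real line.** Draw an independent uniform $V^\circ$. For $S\subseteq[2l]$, let $f_S$ be the value of $f$ at the point that agrees with $V$ on $S$ and with $V^\circ$ elsewhere. For $s<t$ and $S\subseteq[s-1]$, put

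$$\partial_{st}f_S=f_{S\cup\{s,t\}}-f_{S\cup\{s\}}-f_{S\cup\{t\}}+f_S .$$

Telescoping twice gives

$$f(V)=f_\emptyset+\sum_t\big(f_{\{t\}}-f_\emptyset\big)+\sum_{s<t}\partial_{st}f_{[s-1]} .$$

Define $P(V)$ by replacing each $\partial_{st}f_{[s-1]}$ with $\partial_{st}f_\emptyset$.

Modulo 1, $f$ is a sum of functions of two digits, so $\partial_{st}f_S\bmod1$ does not depend on $S$. Hence $P\equiv f\pmod1$ everywhere. The two formulas involve $O(l^2)$ points, each uniformly distributed. If all of them are good, corresponding differences are congruent and smaller than $0.4$ in absolute value, so they are equal.

We can therefore fix $V^\circ$ such that, outside a set of probability $\varepsilon'=O(l^2\varepsilon)$, the input $V$ is good and $P(V)=f(V)$. The function $P$ is a sum of real functions of at most two digits.

**Step 2: equidistribution on rectangles.** Put $q=10^{l-1}$. A *rectangle* is an event $\mathcal R=\{X\in\mathcal A,\,Y\in\mathcal B\}$. Let $Y'$ be an independent copy of $Y$. Cauchy–Schwarz and orthogonality in $X$ give

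$$\big|\mathbb E\,\mathbf 1_{\mathcal R}\,e^{2\pi ihXY/q}\big|^2\le\Pr\big[q\mid h(Y-Y')\big]=\frac{\gcd(h,q)}q .$$

The Erdős–Turán inequality [21] states that a measure $m$ on the circle, of mass at most 1, satisfies for every arc $I$ and integer $H\ge1$

$$\big|m(I)-|I|\,m(\mathbb T)\big|\lesssim\frac1H+\sum_{h=1}^H\frac{|\hat m(h)|}h .$$

Take $H=q$. Since $q$ has only the prime factors 2 and 5,

$$\sum_{h\le q}\frac{\sqrt{\gcd(h,q)}}h\le(1+\ln q)\sum_{g\mid q}g^{-1/2}\lesssim l .$$

As $\varphi\equiv(XY+\frac12)/q\pmod 1$, every rectangle and interval satisfy

$$\big|\Pr[\mathcal R,\ \varphi\in I]-|I|\Pr[\mathcal R]\big|\le D,\qquad D=O(l\,10^{-l/2}). \tag{A.7}$$

**Step 3: the lift is uniformly small.** Let $\mu$ be the maximum of $|\mathbb E[P\mid\mathcal R]|$ over events $\mathcal R$ that fix at most two digits. The Hoeffding decomposition of $P$ is

$$P=\sum_{|S|\le2}\ \sum_{S'\subseteq S}(-1)^{|S\setminus S'|}\,\mathbb E[P\mid V_{S'}].$$

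It expresses $P$ as a combination of indicators of such events, with total absolute coefficient $O(l^2\mu)$. In particular $\|P\|_\infty\lesssim l^2\mu$.

Fix one such event $\mathcal R$, and let $I=[1-\lambda,1)$. Intersections of these events are rectangles, so (A.7) gives the first inequality below. Step 1, (A.6) and (A.7) give the second:

$$\lambda\,\mathbb E[P\mathbf 1_{\mathcal R}]-O(l^2\mu D)\le\mathbb E[P\,\mathbf 1_{\mathcal R}\mathbf 1_{\varphi\in I}]\le\lambda(\lambda+D)+O(l^2\mu\varepsilon').$$

The same argument applies to $-P$ with $I=[0,\lambda)$. Since $\Pr[\mathcal R]\ge1/100$,

$$\mu\le100(\lambda+D)+C_0\,l^2\mu\,(D+\varepsilon')/\lambda .$$

Choose $\lambda=2C_0l^2(D+\varepsilon')$, which is less than 1 by our opening assumption. Then $\mu\lesssim\lambda$, and so

$$\|P\|_\infty\lesssim\Delta:=l^6(\varepsilon+10^{-l/2}).$$

**Step 4: long inputs.** Evaluating $P$ at $X=Y=0$ gives $\|\beta_{l-1}-\beta_{l-1}^*\|_{\mathbb T}\lesssim\Delta$. Evaluating it at $X=x\,10^{l-1-t}$ and $Y=y$ then gives

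$$\|T_t(x,y)-T_t^*(x,y)\|_{\mathbb T}\lesssim\Delta\qquad(t<l).$$

By the assumed parameter bounds, the estimates for $T_2$, $T_3$ and $\beta_{l-1}$ hold without reduction modulo 1. Comparing $T_3(9,9)=\rho\,T_2(9,9)$ with its ideal value gives $|\rho-1/10|\lesssim\Delta$.

Since $|\rho|\le1/2$, the table errors sum to $O(\Delta)$ over all offsets, and $|\beta_k-\beta_k^*|\lesssim\Delta$ for $k\ge l$. On $n$-digit operands we conclude that $\|\theta_k-\theta_k^*\|_{\mathbb T}\lesssim n\Delta$ for all $k\ge l$.

The lowest $l$ predictions and answer digits depend only on the lowest $l$ digits of the operands, so they fail with probability $\varepsilon$. For the remaining digits, apply (A.4) and Lemma A.1. This gives

$$\mathrm{err}_n\le\varepsilon+O\big(n^2\sqrt{n\Delta}\big)\lesssim n^3l^3\big(\sqrt\varepsilon+10^{-l/4}\big).\qquad∎$$
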